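# Monotone spline estimation in the partly linear model with many covariates: dimension-free rates and the critical dimension for efficiency

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G20, 62J05

**Keywords:** Critical dimension; Isotonic regression; Many covariates; Monotone B-splines; Profile likelihood

## Abstract

We study the monotone B-spline estimator in the partly linear model when the number $d$ of linear covariates grows with the sample size $n$. The isotonic estimator is included, and no sparsity is assumed. The monotone component is Hölder smooth of order $s\ge1$ with slope bounded away from zero. The covariates are sub-Gaussian and nondegenerate with a Lipschitz conditional mean, and the errors are homoscedastic with more than two moments.

For $d$ up to a small multiple of $n$, the monotone component is estimated at the same rate as for fixed $d$. With rate-optimal knots and $d=o(n)$, finitely many contrasts of the regression parameter have the efficient linear expansion in all such models if and only if $d=o(n^{(4s+1)/(4s+2)})$. For the isotonic estimator and $s=1$, the critical dimension is $n^{5/6}$.

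Suppose in addition that quadratic forms in the covariates concentrate as Gaussian ones do, and that the conditional covariance is uniformly nonsingular. Then, with sufficiently many knots, the rate, asymptotic normality, the chi-squared limit of the likelihood ratio and the consistency of the observed information all hold for $d\le\kappa n$ with any $\kappa<1$.

## 1. Introduction

Consider the partly linear model

$$Y=X^T\beta_0+\psi_0(Z)+\varepsilon, \tag{1}$$

where $X\in\mathbb R^d$, $Z\in[0,1]$ and $\psi_0$ is increasing. Lu [13] estimated $(\beta_0,\psi_0)$ by maximizing the Gaussian likelihood over B-splines with ordered coefficients. His main theorem gives a rate for the estimator of $\psi_0$ and the asymptotic normality and efficiency of the estimator of $\beta_0$. It assumes fixed $d$, bounded covariates and normal errors.

Several authors have studied (1) under monotonicity. Huang [10] treated the isotonic estimator, and Cheng [7] treated additive isotonic components. Meyer [14] obtained rates and inference for constrained regression splines. Boente et al. [2] proposed robust monotone spline estimators. All of this work keeps $d$ fixed.

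Growing dimension has been studied without shape constraints. Lam and Fan [11] developed profile-kernel inference with a slowly diverging number of parameters. In the general profile theory of Andresen and Spokoiny [1] the full dimension must be $o(n^{1/2})$, and the recent results of Zhang et al. [22] assume $d^2\log n=o(n)$. Cattaneo et al. [3,4] allow a number of regressors proportional to $n$, but their arguments use the linearity of ordinary least squares. The monotone estimator is not linear, and its constraints are active when the knots are dense. We know of no distribution theory for it with growing $d$.

In this paper we extend Lu's theorem to growing $d$ and determine how far the extension can go. Under the conditions of Section 3, which include a positive lower bound on the slope of $\psi_0$, we prove the following.

1. The rate for $\psi_0$ does not depend on $d$, even when $d$ is proportional to $n$ and the estimator of $\beta_0$ is not consistent in norm.
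2. Given enough knots, a contrast of the estimator of $\beta_0$ equals a least squares statistic up to negligible terms and one bias term. This term is at most the product of the error in $\psi_0$ and a measure of the fluctuation of quadratic forms in $X$.
3. The bias term can occur. For rate-optimal knots and smoothness $s$, it makes $n^{(4s+1)/(4s+2)}$ the exact critical dimension for efficiency.

A bias of order $d/n$ is known in misspecified linear regression; see Chang et al. [5]. Here the role of the misspecification is played by the estimation error of $\psi_0$, which is small but depends on all the data. We control it with leave-one-out identities, as in El Karoui et al. [9], and with an inequality for monotone vectors that needs only moment bounds. The lower bound uses the principle that a rate-optimal nonparametric estimator cannot have negligible bias; see Low [12] and Derumigny and Schmidt-Hieber [8].

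Section 2 defines the estimator. Section 3 states the asymptotic results and Section 4 applies them to particular designs and knots. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Method and algorithm

For each $n$, let $(Y_i,X_i,Z_i)$, $1\le i\le n$, be a random sample from (1). The dimension, the parameters and the distribution of the data may all depend on $n$.

Let $B_1,\dots,B_k$, with $k=k_n$, be the B-splines of order $l$ on $[0,1]$ with simple nonrandom interior knots. Put

$$\mathcal M_n=\Big\{\sum_{j=1}^k\alpha_jB_j:\ \alpha_1\le\dots\le\alpha_k\Big\}.$$

We also allow $k=\infty$, in which case $\mathcal M_n$ is the set of all nondecreasing functions and $1/k=0$. The estimator is any solution

$$(\hat\beta_n,\hat\psi_n)\in\operatorname*{arg\,min}_{\beta\in\mathbb R^d,\ \psi\in\mathcal M_n}\ \sum_{i=1}^n\{Y_i-X_i^T\beta-\psi(Z_i)\}^2 . \tag{2}$$

This is a projection onto a polyhedral cone, and the algorithms in [13,14] are designed for such problems. We impose no bound on $\beta$ or on the spline coefficients. When $k>n^{1/2}$, we extend $\hat\psi_n$ outside the range of the $Z_i$ by its nearest fitted value. This changes no fitted value.

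Inference concerns $A\beta_0$, where $A=A_n$ is a nonrandom $q\times d$ matrix, $AA^T=I_q$ and $q$ is fixed. Let $\mathrm{RSS}_n(\theta)$ be the minimum in (2) subject to $A\beta=\theta$. Put $\hat\theta_n=A\hat\beta_n$ and $\hat\sigma^2=\mathrm{RSS}_n(\hat\theta_n)/(n-d)$.

## 3. Asymptotic results

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the norm of $L_2(P_Z)$. Define

$$h(z)=E(X\mid Z=z),\quad U=X-h(Z),\quad \Sigma(z)=E(UU^T\mid Z=z),\quad \Sigma=E\,\Sigma(Z).$$

The fluctuation of quadratic forms is measured by

$$\gamma_n^2=\sup_z\ \sup_{0\preceq B\preceq I}\operatorname{Var}(U^TBU\mid Z=z).$$

The following conditions involve constants $K\ge1$, $s\ge1$, $p>2$, $\kappa<1$ and an order $l\ge\max(2,s)$, none of which depends on $n$.

**(C1)** $k\to\infty$. If $k<\infty$, the spacings of the knots lie in $[1/(Kk),K/k]$.

**(C2)** The derivatives of $\psi_0$ up to order $\lceil s\rceil-1$ are bounded by $K$, and the last one is Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$. Also $\psi_0(z')-\psi_0(z)\ge(z'-z)/K$ for $z<z'$.

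**(C3)** $Z$ has a density with values in $[1/K,K]$.

**(C4)** $E(\varepsilon\mid X,Z)=0$, $E(\varepsilon^2\mid X,Z)=\sigma^2\ge1/K$ and $E(|\varepsilon|^p\mid X,Z)\le K$.

**(C5)** $E\{\exp(u^TU)\mid Z\}\le\exp(K|u|^2)$ for all $u\in\mathbb R^d$, and $\Sigma\succeq I/K$.

**(C6)** $|h(z)|\le K$ and $|h(z)-h(z')|\le K|z-z'|$.

**(C7)** One of the following holds:

- (i) $d\le\kappa_0n$, where $\kappa_0=\kappa_0(K)\in(0,1/2]$ is the constant in the proof of Lemma 3;
- (ii) $d\le\kappa n$, $\Sigma(z)\succeq I/K$ for all $z$, and $\gamma_n=o(n)$.

**Remark 1.** For fixed $d$, conditions (C3)–(C7) follow from the assumptions in [13], and the smoothness assumed there is $s=r+1$ in the notation of that paper. Lu calls $\psi_0$ strictly increasing, and his Appendix A.4 uses that $\psi_0^{-1}$ is Lipschitz. We have made this explicit in (C2). Without such a condition, sign restrictions on B-spline coefficients can lower the order of approximation [6]. Condition (C5) always gives $\gamma_n\le Cd$.

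Put $k_*=\min(k,n^{1/3})$ and

$$\rho_n=k^{-s}+(k_*/n)^{1/2},\qquad 
b_n=\begin{cases}k^{-s}+n^{-1/2}&\text{if }k^{3+2/p}=o(n),\\ \rho_n&\text{otherwise.}\end{cases}$$

Further, let

$$S=\sum_{i=1}^nU_iU_i^T,\qquad \Delta_n=\sqrt n\,AS^{-1}\sum_{i=1}^nU_i\varepsilon_i,\qquad V_n=\sigma^2nAS^{-1}A^T .$$

The distributional results need a lower bound on the number of knots, but no upper bound:

$$k/n^{1/(2s+2)}\to\infty. \tag{3}$$

**Theorem 1.** *Suppose that (C1)–(C7) hold.*

**(a) Rate of convergence.**

$$\|\hat\psi_n-\psi_0\|_2=O_p(\rho_n),\qquad |\hat\beta_n-\beta_0|=O_p\{(d/n)^{1/2}+\rho_n\}.$$

*In particular, $k\asymp n^{1/(2s+1)}$ gives the optimal rate $n^{-s/(2s+1)}$ for $\psi_0$.*

**(b) Asymptotic normality.** *Under (3),*

$$\sqrt n\,A(\hat\beta_n-\beta_0)=\Delta_n+O_p(\gamma_nb_n/\sqrt n)+o_p(1).$$

*The eigenvalues of $V_n$ are bounded away from zero and infinity in probability. If also*

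$$\gamma_nb_n=o(\sqrt n), \tag{4}$$

*then $V_n^{-1/2}\sqrt n\,A(\hat\beta_n-\beta_0)\to N(0,I_q)$ in distribution.*

**(c) Efficiency.** *Under (3), (4) and $d=o(n)$, we have $V_n-\sigma^2A\Sigma^{-1}A^T\to0$ in probability and*

$$\sqrt n\,A(\hat\beta_n-\beta_0)=n^{-1/2}A\Sigma^{-1}\sum_{i=1}^nU_i\varepsilon_i+o_p(1). \tag{5}$$

Under normal errors, $A\Sigma^{-1}U\varepsilon$ is the efficient influence function. We use the word efficiency for the expansion (5).

The matrix $V_n$ involves the unknown function $h$. The next theorem shows that the profile likelihood gives valid inference without estimating $h$. With $e_i$ the unit vectors of $\mathbb R^q$ and $\delta_i=e_i/\sqrt n$, define

$$\mathrm{lrt}_n=\frac{\mathrm{RSS}_n(A\beta_0)-\mathrm{RSS}_n(\hat\theta_n)}{\hat\sigma^2},$$

$$\hat I_{ij}=\frac{\mathrm{RSS}_n(\hat\theta_n+\delta_i+\delta_j)-\mathrm{RSS}_n(\hat\theta_n+\delta_i)-\mathrm{RSS}_n(\hat\theta_n+\delta_j)+\mathrm{RSS}_n(\hat\theta_n)}{2\hat\sigma^2}.$$

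**Theorem 2 (Likelihood ratio and standard errors).** *Under (C1)–(C7), (3) and (4), $\mathrm{lrt}_n\to\chi^2_q$ in distribution. Moreover, $\hat\sigma^2-\sigma^2\to0$ and $\hat I-V_n^{-1}\to0$ in probability.*

Condition (4) cannot be dropped, even with normal errors and covariates that are uncorrelated with every function of $Z$.

**Theorem 3 (Lower bound).** *Let (C1) and (3) hold, and suppose that $k\le n^{1/3}$ or $s=1$. Let $d=o(n)$, and suppose that $\tau_n=d\,k_*^{-s}/\sqrt n$ is bounded away from zero. For each $\alpha\in(0,1)$ there are $c>0$ and a sequence of models satisfying (C2)–(C7), possibly with a larger $K$, such that*

$$\liminf_nP\Big\{\sqrt n(\hat\beta_{n,1}-\beta_{0,1})-n^{-1/2}\sum_{i=1}^nU_{i1}\varepsilon_i\le-c\,\tau_n\Big\}\ge1-\alpha .$$

*In these models $Z$ is uniform, $\varepsilon$ is standard normal and independent of $(X,Z)$, the coordinates of $X$ are bounded by $2$, $h=0$ and $\Sigma(z)=I$.*

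Thus (5) fails in these models. If $\tau_n\to\infty$, even root-$n$ consistency fails.

**Corollary 1 (Critical dimension).** *Let (C1) and (3) hold and let $d=o(n)$. Suppose that $s=1$, or $k=O(n^{1/(2s+1)})$, or $k^{3+2/p}=o(n)$. Then (5) holds for every $A$ and every sequence of models satisfying (C2)–(C6), with any fixed $K$, if and only if $d=o(\sqrt n\,k_*^s)$.*

## 4. Examples

### 4.1. Unrestricted designs

Table 1 lists three cases of Corollary 1.

**Table 1.** Necessary and sufficient conditions for efficiency in all models, given $d=o(n)$.

| Knots | Rate for $\psi_0$ | Condition on $d$ |
|---|---|---|
| $k\asymp n^{1/(2s+1)}$ | $n^{-s/(2s+1)}$ | $d=o(n^{(4s+1)/(4s+2)})$ |
| $s=1$ and $n^{1/3}\le k\le\infty$ | $n^{-1/3}$ | $d=o(n^{5/6})$ |
| $k\ge n^{1/(2s)}$ and $k^{3+2/p}=o(n)$ | $(k/n)^{1/2}$ | no further condition |

The condition $d=o(n^{5/6})$ is sufficient for every $s\ge1$ when $k\ge n^{1/3}$. In particular, it is sufficient for the estimator of Huang [10].

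Lu takes normal errors and $k\asymp n^\nu$ with $1/(2r+2)<\nu<1/(2r)$. For $\nu<1/3$, which covers every $r\ge2$, the last row extends his efficiency result from fixed $d$ to all $d=o(n)$. In that row the constraints are essentially inactive, and the result is close to the linear theory in [4].

### 4.2. Designs with concentrated quadratic forms

Suppose that, given $Z$, the vector $U$ is a linear image of independent standardized variables with bounded fourth moments. Then $\operatorname{Var}(U^TBU\mid Z)\le Cd$ for $\|B\|\le1$. The same bound holds if the conditional laws of $U$ satisfy a Poincaré inequality with a bounded constant.

In both cases $\gamma_n\le C\sqrt d$, so (4) is automatic. If $\Sigma(z)\succeq I/K$, then Theorem 1(a), (b) and Theorem 2 apply for $d\le\kappa n$ with any $\kappa<1$.

If $U$ is Gaussian and independent of $Z$, and $A=a^T$, then $a^T\Sigma^{-1}a/a^TS^{-1}a$ has the $\chi^2_{n-d+1}$ distribution. The classical variance is therefore multiplied by $(1-d/n)^{-1}$.

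This inflation is not caused by the estimator. Given the covariates, the path $(\beta_0+tS^{-1}a,\ \psi_0-t\,h^TS^{-1}a)$ stays in the monotone model for small $t$. Under normal errors its Cramér–Rao bound for $a^T\beta$ is $\sigma^2a^TS^{-1}a=V_n/n$.

## 5. Final remarks and future problems

The critical dimension belongs to the joint fit (2), and another estimator can pass it. Let $d=o(n)$, and regress $Y$ without constraints on $X$ and the indicators of $m$ equal subintervals, where $\sqrt n\ll m\ll n$. This is a series estimator of the kind studied in [3].

By Lemma 3 its bias is $O_p(1/m)$. By (A.2), the partialled-out design differs from the matrix of the $U_i$ by $o_p(\sqrt n)$ in operator norm. Hence this estimator satisfies (5). Its step function, however, is neither monotone nor rate-optimal.

Three limitations should be noted. First, Theorem 3 is a worst-case statement over models that change with $n$. Second, when $s>1$ and $k$ is near or above $n^{1/3}$, we prove only a sufficient condition on $d$; a sharp one appears to require the exact order of the bias of isotonic regression for smooth functions. Third, we have not treated flat pieces of $\psi_0$, data-driven knots, or the case $d/n\to1$.

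## Appendix

Constants $c,C>0$ depend only on the constants in the conditions, and $n$ is large. Unless stated otherwise we condition on the $Z_i$ and label them in increasing order.

A function on $[0,1]$ is identified with its vector of values at the $Z_i$, and $\iota(z)=z$. The matrices $\mathbf X,\mathbf U,\mathbf H$ have rows $X_i^T,U_i^T,h(Z_i)^T$. We write $P_E$ for the orthogonal projection onto a subspace $E$.

The following facts hold with probability tending to one, and we restrict attention to such $Z_i$.

- $n^{-1}\sum_i\Sigma(Z_i)\succeq I/(2K)$.
- If $k\le n^{1/2}$, then $|f|^2/n\asymp\|f\|_2^2\asymp k^{-1}\sum_j\alpha_j^2$ for all $f=\sum_j\alpha_jB_j$.
- Each of $\lceil n^{1/3}\rceil$ equal subintervals of $[0,1]$ contains at least $cn^{2/3}$ of the $Z_i$.

They follow from the scalar and matrix Chernoff bounds [18] and the stability of the B-spline basis [17].

We also use the following consequence of the inequalities of Burkholder and Minkowski. For martingale differences $d_i$ and $p\ge2$,

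$$\Big\|\sum_id_i\Big\|_{L_p}^2\le C_p\sum_i\|d_i\|_{L_p}^2. \tag{A.1}$$

### A.1. Preliminary lemmas

**Lemma 1.** *There is $\psi_n\in\mathcal M_n$ with $\|\psi_n-\psi_0\|_\infty\le Ck^{-s}$. For finite $k$ its coefficients increase by at least $c/k$ at each step. For every $K$-Lipschitz function $\varphi$ there is $\varphi_n$, depending linearly on $\varphi$, such that $\|\varphi_n-\varphi\|_\infty\le C/k$ and $\psi_n\pm c\varphi_n\in\mathcal M_n$.*

*Proof.* For $k=\infty$, take $\psi_n=\psi_0$ and $\varphi_n=\varphi$. Otherwise let $t_j^*$ be the Greville points. They satisfy $\sum_jt_j^*B_j=\iota$ and $t_{j+1}^*-t_j^*\asymp1/k$. Put $\varphi_n=\sum_j\varphi(t_j^*)B_j$. For $s=1$, define $\psi_n$ from $\psi_0$ in the same way.

For $s>1$, take linear functionals $\lambda_j$ with $\lambda_j(B_i)=1\{i=j\}$ and $|\lambda_j(f)|\le C\sup_{\operatorname{supp}B_j}|f|$; see [17, Chapter 4]. Put $\psi_n=\sum_j\lambda_j(\psi_0)B_j$. This operator reproduces polynomials of degree less than $l$. Taylor's formula therefore gives the error bound, and also

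$$\lambda_j(\psi_0)=\psi_0(t_j^*)+O(k^{-\min(s,2)}).$$

By (C2) the coefficient increments of $\psi_n$ are at least $c/k$. Those of $\varphi_n$ are at most $C/k$ in absolute value. ∎

The next lemma is related to the risk bounds for isotonic regression in [21]. It does not require independent coordinates.

**Lemma 2.** *Let $\xi\in\mathbb R^n$ be random, with $\|\langle\xi,u\rangle\|_{L_p}\le|u|$ for all $u$ and some $p>2$. Let $m\in\mathbb R^n$ be nonrandom and nondecreasing, with $m_n-m_1\le V$. There is a random variable $T$ with $ET\le C_p(1+V)$ such that, for all nondecreasing $f\in\mathbb R^n$,*

$$|\langle\xi,f-m\rangle|\le T\,(n^{1/6}|f-m|+n^{1/3}).$$

*Proof.* Let $\Xi_j=\sum_{i\le j}\xi_i$ and $M_j(N)=\max_{|i-j|\le N}|\Xi_i-\Xi_j|$. We have $\|\Xi_i-\Xi_j\|_{L_p}\le|i-j|^{1/2}$ with $p>2$. Dyadic chaining [15] then gives $\|M_j(N)\|_{L_p}\le CN^{1/2}$. Summing over dyadic ranges of $j$ shows that

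$$T_0=1+\max_{1\le j\le n}j^{-2/3}\max(|\Xi_j|,|\Xi_n-\Xi_{n-j}|)$$

has bounded expectation.

Put $\lambda_i=T_0\min(i,n+1-i)^{-1/3}$ and $\Lambda_j=\sum_{i\le j}\lambda_i$. Define a minorant of $\Xi$ and its gap by

$$\Gamma_j=\min_{0\le i\le n}\{\Xi_i+|\Lambda_i-\Lambda_j|\},\qquad R_j=\Xi_j-\Gamma_j\ge0 .$$

Then $|\Gamma_j-\Gamma_{j-1}|\le\lambda_j$. Both $\Lambda_j$ and $\Lambda_n-\Lambda_{n-j}$ are at least $T_0j^{2/3}$, so $R_0=R_n=0$.

Since $\lambda_i\ge n^{-1/3}$,

$$R_j\le M_j(n^{2/3})+\sum_{u\ge0}\{M_j(2^{u+1}n^{2/3})-2^un^{1/3}\}_+ .$$

The inequality $E(M-t)_+\le t^{1-p}EM^p$ now yields

$$ER_j\le Cn^{1/3}\Big(1+\sum_{u\ge0}2^{u(1-p/2)}\Big)\le Cn^{1/3}.$$

For $g=f-m$, summation by parts gives

$$\langle\xi,g\rangle=\sum_j(\Gamma_j-\Gamma_{j-1})g_j-\sum_{j<n}R_j(g_{j+1}-g_j)\le|\lambda||g|+\sum_{j<n}R_j(m_{j+1}-m_j).$$

Here $|\lambda|\le CT_0n^{1/6}$, and the last sum has expectation at most $CVn^{1/3}$. Apply the same argument to $-\xi$. ∎

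**Lemma 3.** *Let $E\subset\mathbb R^n$ be a subspace that is determined by the $Z_i$ and has dimension $o(n)$. With probability at least $1-Ce^{-cn}$, we have $\|\mathbf U\|+\|\mathbf X\|\le C\sqrt n$ and*

$$\min(|\mathbf U\delta+g|,\ |\mathbf X\delta+g|)\ge c(\sqrt n|\delta|+|g|)\qquad\text{for all }\delta\in\mathbb R^d,\ g\in E .$$

*Proof.* Let $\mathbf U_J$ be a fixed set of rows of $\mathbf U$. Let $F\subset\mathbb R^d$ and $E'\subset\mathbb R^J$ be fixed subspaces of dimension at most $\eta n$, where $\eta\le1$. Apply Bernstein's inequality and the sub-Gaussian tail bound on $1/4$-nets of the unit spheres, as in [19, Chapter 4]. With probability at least $1-4e^{-\eta n}$, for all unit $\delta\in F$,

$$\Big||\mathbf U_J\delta|^2-\sum_{i\in J}\delta^T\Sigma(Z_i)\delta\Big|\le C\sqrt\eta\,n,\qquad|P_{E'}\mathbf U_J\delta|^2\le C\eta n. \tag{A.2}$$

Taking $\eta=1$ bounds $\|\mathbf U\|$, and $\|\mathbf H\|\le K\sqrt n$ then bounds $\|\mathbf X\|$. We next prove

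$$\operatorname{dist}(\mathbf U\delta,E)\ge c\sqrt n|\delta|\qquad\text{for all }\delta. \tag{A.3}$$

Under (C7)(i), this follows from (A.2) with all rows, $F=\mathbb R^d$, $E'=E$ and $\eta=\kappa_0$. Here $\kappa_0$ is chosen so small that $C(\sqrt{\kappa_0}+\kappa_0)\le1/(4K)$.

Under (C7)(ii), split $\mathbf U$ into its first $N=\lceil(1+\kappa)n/2\rceil$ rows $\mathbf U_1$ and the remaining rows $\mathbf U_2$. Let $E_1,E_2$ be the corresponding coordinate projections of $E$. Fix $\eta>0$ with $C(\sqrt\eta+\eta)\le(1-\kappa)/(6K)$.

For $t>0$, let $\nu$ be the number of eigenvalues of $S_1=\mathbf U_1^T\mathbf U_1$ that are at most $tn$. We bound $\nu$ by the usual resolvent argument. Put

$$Q_i=U_i^T(S_1-U_iU_i^T+tnI)^{-1}U_i,\qquad\phi(x)=x/(1+x).$$

The Sherman–Morrison formula gives

$$\sum_{i\le N}\phi(Q_i)=\operatorname{tr}\{S_1(S_1+tnI)^{-1}\}\le d .$$

Given the other rows, $Q_i$ has standard deviation at most $\gamma_n/(tn)$. Its mean is at least $K^{-1}\operatorname{tr}(S_1+tnI)^{-1}\ge\nu/(2Ktn)$. Since $\phi$ is increasing and $1$-Lipschitz,

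$$E\,\phi\{\nu/(2Ktn)\}\le\frac{2\kappa}{1+\kappa}+o(1). \tag{A.4}$$

Choose $t$ so that $\phi\{\eta/(16Kt)\}>2\kappa/(1+\kappa)$. Replacing one row changes $\nu$ by at most one. By the bounded differences inequality, $|\nu-E\nu|\le\eta n/8$ with probability at least $1-2e^{-cn}$. Thus (A.4) forces $E\nu<\eta n/4$ for large $n$, and $\nu\le\eta n/2$ with the same probability.

The matrix $\mathbf U_1^T(I-P_{E_1})\mathbf U_1$ differs from $S_1$ by a matrix of rank $o(n)$. Hence the span $F$ of its eigenvectors with eigenvalue at most $tn$ has dimension at most $\eta n$. This space is independent of $\mathbf U_2$, so (A.2) gives $\operatorname{dist}(\mathbf U_2\delta',E_2)\ge c\sqrt n|\delta'|$ for $\delta'\in F$.

Write $\delta=\delta'+\delta''$ with $\delta'\in F$ and $\delta''\perp F$. The two groups of rows give

$$\operatorname{dist}(\mathbf U\delta,E)\ge\sqrt n\,\max\{\sqrt t\,|\delta''|,\ c|\delta'|-C|\delta''|\},$$

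which proves (A.3).

Finally, the Frobenius norm satisfies $\|\mathbf H\|_F^2\le K^2n$. So $\mathbf H=\mathbf H_1+\mathbf H_2$ with $\operatorname{rank}\mathbf H_1\le\lceil\sqrt n\rceil$ and $\|\mathbf H_2\|\le Kn^{1/4}$. Applying (A.3) to $E+\operatorname{range}\mathbf H_1$ gives the same inequality for $\mathbf X$. The term $|g|$ is recovered from $|g|\le|\mathbf X\delta+g|+\|\mathbf X\||\delta|$, and likewise for $\mathbf U$. ∎

**Lemma 4.** *There is a nonrandom subspace $E_0\subset\mathbb R^n$ of dimension $o(n)$ with the following property. If $f$ and $m$ are nondecreasing, $m_n-m_1\le V$ and $D=f-m$, then*

$$|D-P_{E_0}D|\le C(Vn^{1/12}+n^{-1/6}|D|).$$

*Proof.* Let $N=\lceil\sqrt n\rceil$. Divide the indices $N+1,\dots,n-N$ into $O(n^{5/6})$ consecutive blocks of length at most $b=\lceil n^{1/6}\rceil$. Let $E_0$ consist of the vectors that are constant on each block and arbitrary elsewhere.

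Averaging over the last $N$ coordinates gives $f_{n-N}\le m_n+|D|/\sqrt N$. Similarly, $f_{N+1}\ge m_1-|D|/\sqrt N$. So the total variation of $D$ over the blocks is at most $2V+2|D|/\sqrt N$. The norm $|D-P_{E_0}D|$ is at most $\sqrt b$ times this variation. ∎

### A.2. Proof of Theorem 1(a) (rate of convergence)

For use in Theorem 2, we treat two estimators together. They minimize (2) over $\beta\in\beta_0+\delta_0+F$, where either

- $F=\mathbb R^d$ and $\delta_0=0$, or
- $F=\ker A$ and $\delta_0=A^Tt/\sqrt n$ for a fixed $t\in\mathbb R^q$.

Denote the minimizer by $(\beta_0+\delta,\hat\psi)$ and its residual vector by $r$. Let $M=I-P_{\mathbf XF}$, and put

$$D=\hat\psi-\psi_n,\qquad\zeta=\psi_0-\psi_n-\mathbf X\delta_0,\qquad g=\mathbf H\delta+\hat\psi-\psi_0 .$$

Then $|\zeta|=O_p(\sqrt n\,k^{-s}+1)$ and

$$r=M(\varepsilon+\zeta-D)=\varepsilon-\mathbf U\delta-g. \tag{A.5}$$

Since $\mathcal M_n$ is convex,

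$$\langle r,\psi-\hat\psi\rangle\le0\qquad\text{for all }\psi\in\mathcal M_n. \tag{A.6}$$

We claim that, with probability tending to one,

$$|MD|\ge c|D|-C\sqrt{k_*},\qquad|\langle M\varepsilon,D\rangle|\le O_p(1)(\sqrt{k_*}\,|D|+k_*). \tag{A.7}$$

By (A.1), $\|\langle M\varepsilon,u\rangle\|_{L_p}\le C|u|$ for every fixed $u$.

If $k\le n^{1/3}$, let $E$ be the spline space. The first bound then follows from Lemma 3, and the second from $E|P_EM\varepsilon|^2\le Ck$.

If $k>n^{1/3}$, Lemma 3 gives $|MD|\ge c|P_{E_0}D|-|D-P_{E_0}D|$. The first bound then follows from Lemma 4, and the second from Lemma 2. This proves the claim.

Taking $\psi=\psi_n$ in (A.6) gives

$$0\le\langle r,D\rangle=\langle M\varepsilon,D\rangle+\langle M\zeta,D\rangle-|MD|^2 .$$

With (A.7), this yields

$$|D|=O_p(\sqrt n\,\rho_n),\qquad0\le\langle r,D\rangle=O_p(n\rho_n^2). \tag{A.8}$$

Let $\mathbf X^+$ map a vector to its least squares coefficient in $F$. It has rank at most $d$ and, by Lemma 3, norm at most $C/\sqrt n$. We have $\delta=\delta_0+\mathbf X^+(\varepsilon+\zeta-D)$. Given the covariates,

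$$E|\mathbf X^+\varepsilon|^2\le Cd/n,\qquad E|\mathbf H\mathbf X^+\varepsilon|^2\le\sigma^2\|\mathbf H\|_F^2\|\mathbf X^+\|^2\le C .$$

Therefore

$$|\delta|=O_p\{(d/n)^{1/2}+\rho_n\},\qquad|g|=O_p(\sqrt n\,\rho_n). \tag{A.9}$$

It remains to pass from (A.8) to $\|\cdot\|_2$. For $k\le n^{1/2}$ this is the equivalence of norms on the spline space.

For $k>n^{1/2}$, put $e=\hat\psi-\psi_0$ and use $\lceil n^{1/3}\rceil$ equal cells. By monotonicity, on each cell $e$ is at most its sample mean on the next cell plus $Cn^{-1/3}$. It is also at least its sample mean on the previous cell minus $Cn^{-1/3}$. Squaring and summing bounds $\|e\|_2^2$ by $C(|e|^2/n+n^{-2/3})$, apart from the contributions of $e_-$ on the first cell and $e_+$ on the last.

On the first cell, $e_-\le f+Cn^{-1/3}$ with $f=\{\psi_0(0)-\hat\psi\}_+$, and $f\le e_-$ everywhere. Each nonempty level set $\{f>u\}$ is an initial interval that contains the smallest $Z_i$. Unconditionally, the ratio of the true to the empirical measure is $O_p(1)$ uniformly over such intervals [20]. Integrating over $u$ gives $\|f\|_2^2=O_p(|e|^2/n)$. The last cell is treated in the same way. ∎

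### A.3. Proof of Theorem 1(b) and (c) (asymptotic normality and efficiency)

We continue with either estimator of Section A.2. Condition (3) implies

$$\sqrt n\,\rho_n^2\to0,\qquad\sqrt n\,\rho_n/k\to0. \tag{A.10}$$

Let $a^T$ be a row of $A$, and put

$$G=(S+I)^{-1},\qquad w=Ga,\qquad v=\mathbf Uw,\qquad\mu=E(v\mid Z_1,\dots,Z_n).$$

By Lemma 3, the eigenvalues of $S/n$ lie in $[c,C]$ with probability tending to one. This gives the claim about $V_n$, and also $|w|=O_p(1/n)$.

From (A.5) and $w^TS=a^T-w^T$ we obtain the identity

$$a^T\delta+w^T\mathbf X^Tr=\langle v,\varepsilon\rangle+w^T\delta+\langle\mathbf Hw,r\rangle-\langle v,g\rangle. \tag{A.11}$$

Here $w^T\delta=O_p(1/n)$. Since $|v-\mathbf US^{-1}a|=O_p(n^{-3/2})$, we may replace $\langle v,\varepsilon\rangle$ by $a^TS^{-1}\mathbf U^T\varepsilon$.

*Step 1: the term $\langle\mathbf Hw,r\rangle$.* The function $\varphi=w^Th/|w|$ is $K$-Lipschitz and is determined by the covariates. Use (A.6) with $\psi=\psi_n\pm c\varphi_n$ from Lemma 1. By (A.8),

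$$c|\langle r,\varphi_n\rangle|\le\langle r,D\rangle=O_p(n\rho_n^2).$$

Conditioning on the covariates gives $\langle M\varepsilon,\varphi-\varphi_n\rangle=O_p(\sqrt n/k)$. Hence (A.5) and (A.8) give $\langle r,\varphi-\varphi_n\rangle=O_p(n\rho_n/k)$. By (A.10), $\langle\mathbf Hw,r\rangle=o_p(n^{-1/2})$.

*Step 2: the fluctuation of $v$.* Put $G_i=(S-U_iU_i^T+I)^{-1}$ and $Q_i=U_i^TG_iU_i$. Always $\|G_i\|\le1$. Lemma 3, with $E$ the $i$th coordinate axis, gives $\|G_i\|\le C/n$ outside an event of probability $Ce^{-cn}$. Therefore, for each fixed $j\ge1$,

$$E\|G_i\|^j\le C_jn^{-j},\qquad v_i=\frac{a^TG_iU_i}{1+Q_i},\qquad\|v_i\|_{L_j}\le C_j/n. \tag{A.12}$$

Fix $u\in\mathbb R^n$ and let $x_i=G_i\sum_{j\ne i}U_ju_j$. This vector is independent of $U_i$, and $|x_i|\le\|G_i\|^{1/2}|u|$. The leave-one-out identity for ridge regression is

$$\langle v,u\rangle-a^Tx_i=v_i(u_i-U_i^Tx_i).$$

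By (A.12) and (C5), the right side has $L_4$ norm at most $Cn^{-1}(|u_i|+n^{-1/2}|u|)$.

Reveal $U_1,\dots,U_n$ one at a time. Since $a^Tx_i$ does not involve $U_i$, the $i$th martingale difference of $\langle v,u\rangle$ has $L_4$ norm at most twice this bound. By (A.1),

$$\|\langle v-\mu,u\rangle\|_{L_4}\le C|u|/n .$$

So Lemma 2 applies to $\xi=cn(v-\mu)$. For a fixed $L$, on the event $|\delta|\le L$,

$$g=(\hat\psi+\delta^Th+KL\iota)-(\psi_0+KL\iota)$$

is a nondecreasing vector minus a nonrandom nondecreasing vector of bounded range. Since $|\delta|=O_p(1)$, Lemma 2 and (A.9) yield

$$\sqrt n\,\langle v-\mu,g\rangle=O_p(n^{1/6}\rho_n+n^{-1/6})=o_p(1).$$

Combining Steps 1 and 2 with (A.11) gives the main expansion

$$a^T\delta+w^T\mathbf X^Tr=a^TS^{-1}\mathbf U^T\varepsilon-\langle\mu,g\rangle+o_p(n^{-1/2}). \tag{A.13}$$

*Step 3: the mean of $v$.* Let $\bar Q_i=\operatorname{tr}\{\Sigma(Z_i)G_i\}$. Then $E\{a^TG_iU_i/(1+\bar Q_i)\}=0$. By the Cauchy–Schwarz inequality given $G_i$,

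$$|\mu_i|\le E\{|a^TG_iU_i|\,|Q_i-\bar Q_i|\}\le C\gamma_nE\|G_i\|^2\le C\gamma_n/n^2. \tag{A.14}$$

Thus $|\mu|\le C\gamma_nn^{-3/2}$, and (A.9) gives $\langle\mu,g\rangle=O_p(\gamma_n\rho_n/n)$.

Now suppose that $k^{3+2/p}=o(n)$. Let $\mathbf X\delta^\circ+f^\circ$ be the unconstrained least squares fit to $\varepsilon$, with $\delta^\circ\in F$ and $f^\circ$ a spline. By Lemma 3, the linear map $\varepsilon\mapsto(\sqrt n\,\delta^\circ,f^\circ)$ has norm at most $C$.

Each B-spline coefficient of $f^\circ$ is therefore a linear form in $\varepsilon$ of norm at most $C(k/n)^{1/2}$. By (A.1), the largest coefficient is $O_p\{k^{1/p}(k/n)^{1/2}\}=o_p(1/k)$. By Lemma 1, $\psi_n+f^\circ\in\mathcal M_n$ with probability tending to one.

On this event, the projection of $\psi_n+\varepsilon$ onto the cone $\mathbf XF+\mathcal M_n$ is $\mathbf X\delta^\circ+\psi_n+f^\circ$. The projection of $\psi_n+\varepsilon+\zeta$ is $\mathbf X(\delta-\delta_0)+\hat\psi$. Projections are nonexpansive, so Lemma 3 gives

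$$\sqrt n\,|\delta-\delta_0-\delta^\circ|+|D-f^\circ|\le C|\zeta| .$$

It follows that $|g-\mathbf H\delta^\circ-f^\circ|=O_p(\sqrt n\,b_n)$. Also $\langle\mu,\mathbf H\delta^\circ+f^\circ\rangle=O_p(|\mu|)$, because it is a linear form in $\varepsilon$ of norm at most $C|\mu|$. So in all cases

$$\sqrt n\,\langle\mu,g\rangle=O_p(\gamma_nb_n/\sqrt n). \tag{A.15}$$

*Step 4: conclusion.* For $F=\mathbb R^d$ we have $\mathbf X^Tr=0$. Then (A.13) and (A.15) give the expansion in (b).

Given the covariates, $\Delta_n$ is a sum of independent centered terms with covariance $V_n$. By (A.12), $\sum_i|\sqrt n\,v_i|^p=O_p(n^{1-p/2})$. Since $|v-\mathbf US^{-1}a|=O_p(n^{-3/2})$, Lyapunov's condition holds in probability. This proves that $V_n^{-1/2}\Delta_n\to N(0,I_q)$.

For (c), note that

$$nS^{-1}a-\Sigma^{-1}a=nS^{-1}(\Sigma-S/n)\Sigma^{-1}a .$$

Unconditionally,

$$E|(\Sigma-S/n)\Sigma^{-1}a|^2\le n^{-1}E\{|U|^2(U^T\Sigma^{-1}a)^2\}\le Cd/n .$$

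Hence $|nS^{-1}a-\Sigma^{-1}a|=O_p\{(d/n)^{1/2}\}$. This gives the claim about $V_n$. Computing the variance given the covariates also shows that

$$\Delta_n=n^{-1/2}A\Sigma^{-1}\mathbf U^T\varepsilon+O_p\{(d/n)^{1/2}\}. \tag{A.16}$$

This proves (c). ∎

### A.4. Proof of Theorem 2 (likelihood ratio and standard errors)

For the unrestricted estimator, (A.5) and (A.8) give $|r|=|M\varepsilon|+o_p(\sqrt n)$. Given the covariates, the off-diagonal part of $\varepsilon^TM\varepsilon$ has mean zero and variance at most $2\sigma^4n$. The diagonal part is $\sigma^2(n-d)+o_p(n)$, because the $\varepsilon_i^2$ are uniformly integrable and $0\le M_{ii}\le1$. Since $n-d\ge cn$, we obtain $\hat\sigma^2-\sigma^2\to0$.

Let $R_n(t)=\mathrm{RSS}_n(A\beta_0+t/\sqrt n)$. This is the squared distance from an affine function of $t$ to the closed convex cone $\mathbf X\ker A+\mathcal M_n$. It is therefore convex and differentiable, with

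$$\nabla R_n(t)=-2A\mathbf X^Tr/\sqrt n,$$

where $r$ is the residual of the restricted estimator of Section A.2.

For this estimator, $A\delta=t/\sqrt n$ and $\mathbf X^Tr=A^TA\mathbf X^Tr$. Put $\Omega_n=V_n/\sigma^2$, so that $nAGA^T=\Omega_n+O_p(1/n)$. Apply (A.13) and (A.15) to each row of $A$. For each fixed $t$,

$$\nabla R_n(t)=2\Omega_n^{-1}(t-\Delta_n)+o_p(1).$$

The function $u\mapsto t^T\nabla R_n(ut)$ is nondecreasing, so its integral over $[0,1]$ lies between its left and right Riemann sums. Letting $n\to\infty$ and then refining the partition gives

$$R_n(t)-R_n(0)=t^T\Omega_n^{-1}t-2t^T\Omega_n^{-1}\Delta_n+o_p(1). \tag{A.17}$$

The function $R_n$ is convex, and the quadratic in (A.17) has Lipschitz constant $O_p(1)$ on each compact set. The finite-grid argument of the convexity lemma [16] therefore makes (A.17) uniform on compact sets.

By Theorem 1(b), $\sqrt n(\hat\theta_n-A\beta_0)=\Delta_n+o_p(1)$. Substituting in (A.17) gives

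$$\mathrm{lrt}_n=\Delta_n^TV_n^{-1}\Delta_n+o_p(1),\qquad\hat I=V_n^{-1}+o_p(1).$$

This proves the theorem. ∎

### A.5. Proof of Theorem 3 and Corollary 1 (critical dimension)

*Step 1: the design.* Let $Z$ be uniform, let $\varepsilon$ be standard normal, and let $W_1,\dots,W_d$ be uniform random signs, all independent. For a function $\chi:[0,1]\to\{-1,1\}$ to be chosen, put

$$R^2=1+W_1/2,\qquad U'=(W_1,RW_2,\dots,RW_d)^T,\qquad X=\chi(Z)U' .$$

Then $h=0$, $\Sigma(z)=I$, and (C3)–(C7) hold. Take $a$ to be the first unit vector. The matrix $S$ does not involve the $Z_i$, so $\mu_i=\chi(Z_i)\mu'$ for a single number $\mu'$. By (A.12),

$$\mu'=E\frac{a^TG_1U'}{1+U'^TG_1U'},$$

with $U'$ independent of $G_1$.

Let $g_{11}$ be the first diagonal entry of $G_1$ and let $\tau=\operatorname{tr}G_1-g_{11}$. Given $G_1$, the difference $U'^TG_1U'-R^2\tau$ has $L_2$ norm at most $C\sqrt d\,\|G_1\|$. Replacing the denominator by $1+R^2\tau$ and averaging over the signs gives

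$$\mu'=-E\frac{g_{11}\tau}{2(1+3\tau/2)(1+\tau/2)}+O(\sqrt d/n^2).$$

The fraction is nonnegative. By Lemma 3 it is at least $cd/n^2$ with probability at least $1/2$. The assumption on $\tau_n$ implies $d\to\infty$. Together with (A.14), this shows that $\mu'<0$ and $|\mu'|\asymp d/n^2$.

For any sequence $\psi_0$ satisfying (C2), equations (A.13) and (A.16) now give

$$\sqrt n(\hat\beta_{n,1}-\beta_{0,1})-n^{-1/2}\sum_iU_{i1}\varepsilon_i=\sqrt n\,|\mu'|\,\langle\chi,\hat\psi_n-\psi_0\rangle+o_p(1). \tag{A.18}$$

It remains to choose $\chi$ and $\psi_0$ so that the inner product is at most $-cnk_*^{-s}$, up to negligible terms. We treat two cases, passing to subsequences if both occur.

*Step 2: the case $k\le n^{1/3}$.* Let $\chi_0(x)=\prod_{j=1}^l(-1)^{\lfloor2^jx\rfloor}$ on $[0,1)$. Integrating a polynomial against $\chi_0$ takes $l$ successive differences, so $\chi_0$ is orthogonal to all polynomials of degree less than $l$. Let $f_0\ge0$ be a nonzero smooth function supported in $(0,2^{-l})$, where $\chi_0=1$.

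Define $\chi$ and $f$ by placing affine copies of $\chi_0$ and $f_0$ on every knot interval. For small $c_0>0$, the function $\psi_0=\iota+c_0k^{-s}f$ satisfies (C2). We have

$$\langle\chi,\hat\psi_n-\psi_0\rangle=\langle\chi,\hat\psi_n-\iota\rangle-c_0k^{-s}\sum_if(Z_i),$$

and $n^{-1}\sum_if(Z_i)\to\int f_0>0$ in probability.

Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of the spline space in $L_2[0,1]$. Each $\phi_j$ is orthogonal to $\chi$, so unconditionally $E\sum_j\langle\chi,\phi_j\rangle^2=nk$. Since $\hat\psi_n-\iota$ is a spline, Theorem 1(a) gives

$$\langle\chi,\hat\psi_n-\iota\rangle=O_p(\sqrt{nk}\,\rho_n).$$

This term contributes $O_p\{(d/n)\sqrt k\,\rho_n\}=o_p(1)$ to (A.18). The theorem follows in this case.

*Step 3: the case $s=1$ and $k>n^{1/3}$.* Here $\rho_n\asymp n^{-1/3}$. Fix a large $L\ge1$ and divide $[0,1]$ into $m=\lceil Ln^{1/3}\rceil$ equal cells. Let $f(z)$ be the distance from $z$ to the nearest cell endpoint. For $\omega\in\{-1,1\}^m$, let $\chi=\omega_j$ on cell $j$, and put

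$$\psi_0=\iota+\chi f/2 .$$

The slope of $\psi_0$ lies in $[1/2,3/2]$. The preceding results hold along every sequence of sign vectors, and hence uniformly in $\omega$. We draw $\omega$ uniformly at random. At the end we select, for each $n$, a value of $\omega$ that does at least as well as the average.

Let $\Pi$ be the projection onto $\mathcal M_n$ in $\mathbb R^n$. Put $y=\psi_0+\varepsilon$ and $\tilde\psi=\Pi y$. Since $\iota\in\mathcal M_n$, the vector $u=\Pi(\iota+\varepsilon)-\iota$ satisfies $|u|^2\le\langle\varepsilon,u\rangle$. By Lemma 2, $|u|=O_p(n^{1/6})$. As $\Pi$ is nonexpansive,

$$|\tilde\psi-\iota|\le|u|+|f|/2=O_p(n^{1/6}), \tag{A.19}$$

with a bound that does not depend on $L$ or $\omega$.

We first show that $\hat\psi_n$ is close to $\tilde\psi$. Let $P$ be the projection onto the columns of $\mathbf X=\mathbf U$, and let $g=\hat\psi_n-\psi_0$. Then $\hat\psi_n=\Pi(y-\mathbf X\delta)$ and $\mathbf X\delta=P(\varepsilon-g)$. The variational inequalities for the two projections give

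$$|\hat\psi_n-\tilde\psi|^2\le|\langle P\varepsilon,\hat\psi_n-\tilde\psi\rangle|+|Pg|\,|\hat\psi_n-\tilde\psi|. \tag{A.20}$$

On the event $\mathcal B=\{S\succeq cnI\}$ we have $|Px|\le Cn^{-1/2}|\mathbf U^Tx|$ for all $x$. Since $d=o(n)$, (A.2) gives $\|P_{E_0}\mathbf U\|=o_p(\sqrt n)$. Lemma 4 and (A.9) then give $|Pg|=o_p(n^{1/6})$.

For fixed $x$, we also have $\|\langle1_{\mathcal B}P\varepsilon,x\rangle\|_{L_4}\le C(d/n)^{1/2}|x|$. Apply Lemma 2 to $\hat\psi_n-\psi_0$ and to $\tilde\psi-\psi_0$. The first term on the right of (A.20) is then $O_p\{(d/n)^{1/2}n^{1/3}\}$. Consequently $|\hat\psi_n-\tilde\psi|=o_p(n^{1/6})$, and

$$\langle\chi,\hat\psi_n-\psi_0\rangle=\langle\chi,\tilde\psi-\iota\rangle-\tfrac12\sum_if(Z_i)+o_p(n^{2/3}). \tag{A.21}$$

The law of large numbers gives $\frac12\sum_if(Z_i)=\{1+o_p(1)\}\,n^{2/3}/(8L)$.

We now show that $\tilde\psi$ cannot follow the signs. It is a function of $y$ and the $Z_i$ only. Given these, the $\omega_j$ are independent with means $\pi_j=\tanh\ell_j$, where

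$$\ell_j=\tfrac12\sum_{Z_i\in\text{cell }j}f(Z_i)(y_i-Z_i).$$

Given $\omega$ and the $Z_i$, we have $\ell_j\sim N(\omega_jI_j,I_j)$ with $I_j=\frac14\sum_{Z_i\in\text{cell }j}f(Z_i)^2$. With probability tending to one, every cell contains at most $2n/m$ points. Then $I_j\le L^{-3}/8$, and so $E\pi_j^2\le I_j+I_j^2\le L^{-3}$.

Let $\pi\in\mathbb R^n$ take the value $\pi_j$ on cell $j$, so that $E|\pi|^2\le nL^{-3}$. By (A.19) and Markov's inequality, there is $C_\alpha$, not depending on $L$, such that

$$\langle\pi,\tilde\psi-\iota\rangle\le C_\alpha L^{-3/2}n^{2/3}$$

with probability at least $1-\alpha-o(1)$.

Given $y$ and the $Z_i$, the variable $\langle\chi-\pi,\tilde\psi-\iota\rangle$ has mean zero and variance at most $(2n/m)|\tilde\psi-\iota|^2=O_p(n)$. It is therefore $o_p(n^{2/3})$.

Choose $L$ so that $C_\alpha L^{-3/2}\le1/(32L)$. By (A.21),

$$\langle\chi,\hat\psi_n-\psi_0\rangle\le-n^{2/3}/(16L)$$

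with probability at least $1-\alpha-o(1)$. Since $nk_*^{-1}=n^{2/3}$, substitution in (A.18) completes the proof of Theorem 3.

*Step 4: Corollary 1.* As $d=o(n)$, condition (C7)(i) holds. In each of the three cases of the corollary, $b_n\le C(k_*^{-s}+n^{-1/2})$. Since $\gamma_n\le Cd$, the condition $d=o(\sqrt n\,k_*^s)$ implies (4), and Theorem 1(c) gives (5).

If the condition fails, then $\tau_n$ is bounded away from zero along a subsequence. In each of the three cases, either $s=1$ or $k\le n^{1/3}$ for large $n$. Theorem 3 then shows that (5) fails along that subsequence. ∎
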